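# The Approximation Threshold of MAP Inference in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Maximum a posteriori (MAP) inference in a sum-product network (SPN) of size $s$ is known to be NP-hard to approximate to $2^{s^\delta}$ for every fixed $\delta<1$, while the known polynomial-time guarantees are $2^{\Theta(s)}$. We locate the threshold for SPNs of arbitrary depth and shape. We show that approximating MAP to $2^{s/g}$ is equivalent to solving 3SAT with $g$ clauses, up to a factor $O(\log^3 g)$ in the number of clauses. It follows that the Satisfiability Hypothesis holds if and only if, for every $\epsilon>0$, no polynomial-time solver achieves $2^{s/(\log s)^{1+\epsilon}}$. For $n$ binary variables, we show that no polynomial-time solver achieves $2^{o(n)}$ unless FPT = W[1], and we prove a converse for randomized solvers. Both converses rest on a new solver, which unconditionally achieves $2^{O(s\log\log s/\log s)}$ in deterministic polynomial time.

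## Introduction

An SPN represents a distribution by a circuit in which any marginal can be computed in one pass (Poon and Domingos 2011). Finding a most probable configuration is NP-hard (Peharz et al. 2016), so it is natural to ask how close to the optimum an efficient solver can get.

Mei, Jiang, and Tu (2018) proved that approximating MAP to $2^{s^\delta}$ is NP-hard for every fixed $\delta<1$, by transferring a result of de Campos (2011) on Bayesian networks. Conaty, Mauá, and de Campos (2017) proved the same bound for trees of height three. They also showed that the max-product algorithm achieves $2^{cs}$ for a constant $c<1$. To our knowledge, these remain the best published bounds for general SPNs. They leave open every exponent between $s^\delta$ and $cs$, and they do not determine the time needed to reach a given factor.

Our theoretical contribution has three parts.

1. We give reductions in both directions between approximate MAP and 3SAT (Thm. 1). Under the Satisfiability Hypothesis, the best polynomial-time factor is therefore $2^{s/(\log s)^{1\pm o(1)}}$, and the time needed for the factor $2^{s^\delta}$ is $2^{s^{1-\delta\pm o(1)}}$.
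2. For SPNs with shared nodes, a reduction from the gap version of 3SAT gains a further factor $\log\log s$ in the exponent (Thm. 2).
3. In terms of the number $n$ of variables, we raise the inapproximability from $2^{n^\delta}$ to $2^{o(n)}$, assuming FPT ≠ W[1] (Thm. 3). This bound is optimal.

These assumptions are stronger than P ≠ NP. The converses in Thms. 1 and 3 show that they cannot be weakened, in the latter case for randomized solvers.

Our algorithmic contribution is the Best Skeleton solver (Thm. 4), which supplies all the upper bounds and both converses. It performs dynamic programming over a decomposition that comes from depth reduction of arithmetic circuits (Valiant et al. 1983; Kumar, Oliveira, and Saptharishi 2019).

## Background

### Sum-product networks

An SPN $\mathcal S$ is a rooted directed acyclic graph. Its leaves are indicators $\lambda_{X=x}$ of finite-valued variables. Its internal nodes are products, or sums with nonnegative rational arc weights. The scope $\mathbf{sc}(v)$ of a node is the set of variables below it. All SPNs here are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). We identify a node with the function it computes, and call $\mathcal S(\mathbf x)$ the score of the configuration $\mathbf x$.

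MAP inference maximizes the score over the query variables, with the evidence fixed and the hidden variables summed out. A solver *approximates MAP to $R$* if it returns a configuration whose score is at least $1/R$ times the maximum. We use three parameters:

- $s=|\mathcal S|$ is the number of nodes and arcs;
- $n=\sum_X\lceil\log|\mathbf{val}(X)|\rceil$, summed over the query variables, each of which has at least two values;
- $L\ge s$ is the bit length of the input.

Logarithms are binary, so $n$ is the number of query variables when these are binary.

A *parse tree* is obtained by starting at the root and following one arc from each sum and all arcs from each product. Its weight is the product of its arc weights. By decomposability it meets no node twice. There are at most $2^s$ parse trees, and $\mathcal S(\mathbf x)$ is the total weight of those whose leaves agree with $\mathbf x$. In particular, scores have $\mathrm{poly}(L)$ bits.

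Mei, Jiang, and Tu (2018, Algorithm 1) turn any MAP instance, in polynomial time, into an SPN of size $O(s)$ over the query variables alone that gives every query configuration the same score. We therefore assume that there are no evidence or hidden variables.

An SPN is in *normal form* if its variables are binary and every product has two children. We can reach normal form with size $O(s)$ and at most $n$ variables. Discard values that have no indicator. Encode a variable with $d$ remaining values by $\max(1,\lceil\log d\rceil)$ bits, and replace its indicators by products of bit indicators. Sharing common prefixes, these products take $O(d)$ arcs in total. Finally, split wide products into chains and regard unary products as unary sums.

### Complexity assumptions

Let $\sigma\in[0,1]$ be the infimum of all $a>0$ such that 3SAT with $m$ clauses can be decided in time $2^{O(m^a)}$. The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) is equivalent to $\sigma=1$ (MIT Hardness Group 2026, Lemma 2.1). We do not assume the Exponential Time Hypothesis. The MIT Hardness Group reports its refutation by algorithms that give time $2^{O(m/\sqrt{\log m})}$, which is consistent with SH.

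The assumption FPT ≠ W[1] says that $k$-Clique on $N$ vertices has no *FPT algorithm*, that is, none with running time $F(k)N^{O(1)}$ for a computable $F$. As usual in this setting, $o(n)$ means $n/h(n)$ for a computable, nondecreasing, unbounded $h$. Randomized algorithms succeed with probability at least $2/3$.

## Theoretical results

Each of our hardness proofs ends by multiplying $q$ copies of an SPN on disjoint variables, which raises the maximum score to the power $q$. Park and Darwiche (2004) and Conaty, Mauá, and de Campos (2017) also amplify by repetition. The improvements come from the gap that a single copy provides per arc or per variable.

### Approximation complexity in the network size

**Theorem 1.** *There is a constant $c$ for which the following hold, where $T$ is nondecreasing.*

*(a) Let $g$ be a nondecreasing function. Suppose MAP can be approximated to $2^{s/g(s)}$ in time $T(s)$ on trees of height five with binary variables and unit weights. Then, given an integer $u\ge m$ with $g(u)>cm$, 3SAT with $m$ clauses can be decided in time $T(cu)+\mathrm{poly}(u)$.*

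*(b) Suppose 3SAT with $m$ clauses can be decided in time $T(m)$. Then, given any SPN and an integer $2\le g\le s$, MAP can be approximated to $2^{s/g}$ in time $T(cg\log^3 g)\,\mathrm{poly}(L)$.*

We prove part (b) in the next section. Part (a) separates the clause constraints from the consistency constraints, a device familiar from decision diagrams with different variable orders (Fortune, Hopcroft, and Schmidt 1978).

*Proof of (a).* Introduce a binary variable for each occurrence of a variable in the formula. For each clause, sum the at most seven products of indicators that describe satisfying values of its occurrences. Let $A$ be the product of these sums. For each formula variable, sum the two products that set all its occurrences to 0 or all to 1. Let $B$ be the product of these sums.

The trees $A$ and $B$ have the same scope and take values in $\{0,1\}$. So $A+B$ is an SPN, whose maximum is 2 if the formula is satisfiable and at most 1 otherwise.

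Multiply $q=\lceil u/m\rceil$ copies. The result has height five, and its size satisfies $u\le qm\le s\le c_0qm\le 2c_0u$ for a constant $c_0$. Its maximum is either $2^q$ or at most 1. For $c\ge 2c_0$ we have $s/g(s)\le c_0qm/g(u)<q$. Hence the solver returns a score above 1 exactly when the formula is satisfiable. $\square$

**Corollary 1.**

*(i) The supremum of all $b>0$ such that MAP can be approximated to $2^{s/(\log s)^b}$ in polynomial time is $1/\sigma$, where $1/0=\infty$. In particular, SH holds if and only if this is impossible for every $b>1$.*

*(ii) For fixed $0\le\delta<1$, the infimum of all $a>0$ such that MAP can be approximated to $2^{s^\delta}$ in time $2^{O(s^a)}\mathrm{poly}(L)$ is $\sigma(1-\delta)$.*

*Proof.* (i) Given such a solver, Thm. 1(a) with $u=2^{\Theta(m^{1/b})}$ shows $\sigma\le1/b$. Conversely, if $b<1/\sigma$, choose $a>\sigma$ with $ab<1$ and let $g=\lceil(\log s)^b\rceil$. Then $(g\log^3g)^a=o(\log s)$, so Thm. 1(b) gives polynomial time. Instances with $g\notin[2,s]$ have bounded size and are solved by enumeration.

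(ii) Thm. 1(a) with $g(s)=s^{1-\delta}$ and $u=\Theta(m^{1/(1-\delta)})$ shows $\sigma\le a/(1-\delta)$. Thm. 1(b) with $g=\lceil s^{1-\delta}\rceil$ achieves every $a>\sigma(1-\delta)$. $\square$

Part (ii) also explains why the earlier results stop at $s^\delta$. A factor $2^{s^{1-o(1)}}$ can be reached in time $2^{O(s^\epsilon)}\mathrm{poly}(L)$ for every $\epsilon>0$. If reaching it were NP-hard, every NP problem could be solved in time $2^{O(N^\epsilon)}$ on inputs of length $N$, for every $\epsilon>0$.

### Networks with shared nodes

The proof of Thm. 1(a) obtains a gap of 2 from $O(m)$ arcs. With shared nodes, the same number of arcs can give a polynomial gap. Fix $\rho>0$ and an integer $d$. In *Gap-3SAT*, each clause has distinct variables and each variable occurs in at most $d$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\rho m$ clauses.

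**Theorem 2.** *Fix $0\le a\le1$. If MAP can be approximated to $2^{O(s(\log\log s)^a/\log s)}$ in polynomial time, then Gap-3SAT can be solved in time $2^{O(m/(\log m)^{1-a})}$ for all $\rho$ and $d$.*

*Proof.* Assume $m$ is large, and choose a prime $p=\Theta(m^{1/3})$. Use one bit for each formula variable, and give each clause a private bit for each of its variables.

An *incidence* is a pair $(C,y)$ of a clause and a variable in it. In a given configuration, the incidence is *good* if the bits of $C$ satisfy $C$ and agree with the bit of $y$. Its *type* consists of the position of $y$ in $C$ and the rank of $C$ among the clauses containing $y$. There are $3d$ types, and distinct incidences of one type share neither a clause nor a variable.

Divide the clauses into groups $U_i$ and the formula variables into groups $V_j$, for $i,j\in\mathbb F_p$. The *cell* $(i,j,\tau)$ consists of the $m_{ij\tau}$ incidences of type $\tau$ between $U_i$ and $V_j$. Under a uniformly random division, the expectation of $\sum m_{ij\tau}^2$ is at most $3m+9m^2/p^2\le12m^2/p^2$. The method of conditional expectations finds a division meeting this bound. Add a dummy bit to each group so that none is empty.

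For each cell we build a node $N_{ij\tau}$ over all the bits of $U_i$ and $V_j$. It equals 1 if all incidences of the cell are good, and 0 otherwise. It is the product of one constant-size test per incidence and a filler $\lambda_{X=0}+\lambda_{X=1}$ for every other bit $X$.

The fillers can be shared. For each group and type, order the members of the group so that those in each cell are consecutive, and build all prefix and suffix products of their fillers. A cell then needs at most one prefix and one suffix from each of its two groups. All the nodes $N_{ij\tau}$ together have size $O(m+p^2)$. Define

$$N_{ij}=\frac1{3d}\sum_\tau N_{ij\tau},\qquad G=\frac1{p(p-1)}\sum_{\alpha\ne0,\ \beta}\ \prod_{i\in\mathbb F_p}N_{i,\alpha i+\beta}.$$

Since $i\mapsto\alpha i+\beta$ is a bijection, $G$ is complete and decomposable. Its size is $O(m+p^3)=O(m)$. If the formula is satisfiable, its maximum is 1.

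In the other case, every configuration has at least $\rho m$ bad incidences. By Cauchy–Schwarz, they occupy at least $\rho^2p^2/12$ cells. Thus at least $\gamma p^2$ pairs $(i,j)$ have $N_{ij}\le1-1/(3d)$, where $\gamma=\rho^2/(36d)$.

For uniform $(\alpha,\beta)\in\mathbb F_p^2$, the values $\alpha i+\beta$ are uniform and pairwise independent. By Chebyshev's inequality, the line $j=\alpha i+\beta$ contains fewer than $\gamma p/2$ of these pairs with probability at most $4/(\gamma p)$. Conditioning on $\alpha\neq0$ at most doubles this probability. Hence

$$\max G\le \frac8{\gamma p}+\Big(1-\frac1{3d}\Big)^{\gamma p/2}\le m^{-1/4}.$$

Multiply $q$ copies, where $\log q=\lceil \kappa m/(\log m)^{1-a}\rceil$ for a constant $\kappa$. Then $q\le s=O(qm)$ and $\log\log s\le2\log m$. The logarithm of the solver's factor is $O(q\log m/\kappa)$, while that of the gap is at least $(q\log m)/4$. For large $\kappa$, the solver distinguishes the two cases in time $\mathrm{poly}(qm)$. $\square$

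Our solver attains $a=1$. Removing its $\log\log s$ factor would solve Gap-3SAT in time $2^{O(m/\log m)}$, which is faster than the 3SAT algorithms mentioned above.

### Approximation complexity in the number of variables

**Theorem 3.**

*(a) Fix $\gamma>0$. Unless FPT = W[1], MAP cannot be approximated to $2^{o(n)}$ in polynomial time, nor to $2^{\epsilon n}$ in time $F(1/\epsilon)\,\mathrm{poly}(L)$ for a computable $F$. This holds for trees of height five with binary variables, unit weights and $s\le n^{1+\gamma}$. A randomized solver of either kind gives a randomized FPT algorithm for Clique.*

*(b) If Clique has a randomized FPT algorithm, then randomized solvers of both kinds exist for all SPNs.*

Part (b) is proved in the next section. Part (a) creates a gap from a randomized equality test, an idea used for other problems by Karthik, Laekhanukit, and Manurangsi (2018). Its linear encoding of cliques follows Abboud, Lewi, and Williams (2014).

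*Proof of (a).* Take a simple graph on $N$ vertices and an integer $k\ge3$. Set

$$K=\binom k2,\qquad b=\max\big\{\lceil(\log N)/K\rceil,\ \lceil2\log(2K^2)\rceil+1\big\}.$$

Let $\mathbb F$ be the field with $2^b$ elements, and label the vertices by distinct vectors in $\mathbb F^K$. For each ordered pair $i\ne j$ in $\{1,\dots,k\}$, introduce a block $Y_{ij}\in\mathbb F^K$ of $Kb$ binary variables. This makes $n_0=2K^2b$ variables.

Call a configuration *valid* if $Y_{ij}$ and $Y_{ji}$ label adjacent vertices for all $i<j$. Call it *consistent* if, for every $i$, the $k-1$ blocks $Y_{ij}$ are equal. A valid consistent configuration exists exactly when the graph has a $k$-clique.

Consistency is the vanishing of $D=k(k-2)K\le2K^2$ linear forms $z_0,\dots,z_{D-1}$ over $\mathbb F$. For each $r\in\mathbb F$, linearity lets us write

$$\sum_{h<D} z_hr^h=\sum_{i<j}\phi_{r,ij}(Y_{ij},Y_{ji}).$$

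Define

$$G=\sum_{\substack{r\in\mathbb F,\ (c_{ij})\in\mathbb F^K\\ \sum_{i<j} c_{ij}=0}}\ \prod_{i<j}\ \sum_{\substack{(u,v)\text{ adjacent}\\ \phi_{r,ij}(u,v)=c_{ij}}}[Y_{ij}=u,\ Y_{ji}=v],$$

where each bracket is a product of $2Kb$ indicators. Drop terms that contain an empty sum; if none remain, there is no clique. Then $G$ is a complete and decomposable tree of height four. Since $2^{bK}\le F_0(k)N$, its size $s_0$ is at most $F_1(k)N^4$, where $F_0$ and $F_1$ are computable.

An invalid configuration has score 0. The score of a valid one is the number of roots $r\in\mathbb F$ of $\sum_hz_hr^h$. This number is $2^b$ if the configuration is consistent, and less than $D<2^{b/2}$ otherwise. The gap therefore exceeds $2^{b/2}=2^{n_0/(4K^2)}$.

Multiply $q\ge(3s_0)^{\lceil1/\gamma\rceil}$ copies. Then $s\le3qs_0\le n^{1+\gamma}$, and the gap exceeds $2^{n/(4K^2)}$. Running a solver of the second kind with $\epsilon=1/(4K^2)$ gives an FPT algorithm for Clique. For a polynomial-time solver with factor $2^{n/h(n)}$, also require $h(q)\ge4K^2$. This additional lower bound on $q$ is a computable function of $k$. The reduction applies unchanged to randomized solvers. $\square$

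## Approximate solvers

### Existing methods

The max-product or Best Tree solver (Poon and Domingos 2011) returns the configuration of a heaviest parse tree. It can lose a factor as large as the number of parse trees. Argmax-Product (Conaty, Mauá, and de Campos 2017) and $K$-Best Tree (Mei, Jiang, and Tu 2018) do better in experiments, but were not shown to achieve $2^{o(s)}$.

### Best Skeleton method

We group the parse trees into far fewer classes, called skeletons, such that the sum over each class factors into small independent problems. Let $\mathcal S$ be in normal form with size $s$, and fix an integer $t\ge2$.

Let the *measure* $\mu(v)$ be either $|\mathbf{sc}(v)|$ (the scope measure) or the size of the subnetwork rooted at $v$ (the size measure). In both cases $\mu$ equals 1 at leaves and does not increase along arcs. By decomposability, the measures of the children of a product add up to at most the measure of the product.

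At each product, call a child of largest measure *heavy* and the other child *light*. The *spine arcs* are the arcs leaving sums and the arcs from products to their heavy children. For a node $u$ reachable from $v$ along spine arcs, define the *quotient* $[v:u]$ as a sum over all spine paths from $v$ to $u$. Each path contributes the product of its weights and of the light children of the products that it leaves. In particular, $[v:v]=1$.

For $\mu(v)>t$, let $\mathcal F(v)$ be the set of spine arcs $e=(u,z)$ such that $u$ is reachable from $v$ along spine arcs and

$$\mu(u)>\mu(v)-t\ge\mu(z).$$

If $u$ is a sum, let $w_e$ be the weight of $e$ and let $\mathrm{succ}(e)=\{z\}$. If $u$ is a product, let $w_e=1$ and let $\mathrm{succ}(e)$ contain both children of $u$. Every spine path from $v$ to a leaf contains exactly one arc of $\mathcal F(v)$. Expanding $v$ up to that arc gives

$$v=\sum_{e=(u,z)\in\mathcal F(v)}w_e\,[v:u]\prod_{y\in\mathrm{succ}(e)}y.\tag{1}$$

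In each term, $[v:u]$ is a function of $\mathbf{sc}(v)\setminus\mathbf{sc}(u)$, and the scopes of the successors partition $\mathbf{sc}(u)$. Every successor has measure at most $\mu(v)-t$.

A *piece* is a node of measure at most $t$, or a quotient occurring in Eq. 1.

**Lemma 1.** *Maximizing a piece, exactly or to a given factor, reduces to doing so for an SPN in normal form of measure at most $t$ and size at most $s$, whose weights are taken from $\mathcal S$.*

*Proof.* Only quotients need an argument. Keep the nodes and arcs on spine paths from $v$ to $u$. For each product on these paths other than $u$, also keep its light arc and the subnetwork below it. These subnetworks have scopes disjoint from $\mathbf{sc}(u)$, so they contain no path node.

Replace $u$ by the indicator $\lambda_{Z=1}$ of a fresh variable. In the scope of every path node, $\mathbf{sc}(u)$ is replaced by $\{Z\}$. The result is therefore complete and decomposable, and it computes $[v:u]\,\lambda_{Z=1}$. It uses no variable, node or arc of the subnetwork of $u$, and it has one new leaf. Its measure is thus at most $\mu(v)-\mu(u)+1\le t$. $\square$

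**Definition 1** (Skeleton)**.** A node $v$ with $\mu(v)\le t$ has a single skeleton, with no arcs and with function $v$. If $\mu(v)>t$, a skeleton $A$ of $v$ consists of an arc $e=(u,z)\in\mathcal F(v)$ and a skeleton $A_y$ of each $y\in\mathrm{succ}(e)$. Its function is $f_A=w_e[v:u]\prod_yf_{A_y}$.

By Eq. 1, $\mathcal S=\sum_Af_A$, summed over the skeletons of the root. Each $f_A$ is a constant times a product of pieces whose variable sets partition the variables.

**Lemma 2.** *Let the root have measure $M>t$. Each of its skeletons has fewer than $2M/t$ arcs and fewer than $4M/t$ pieces, and is determined by its set of arcs. The number of skeletons is at most $(2st/M)^{2M/t}$.*

*Proof.* We show by induction that a skeleton of a node with measure $\mu>t$ has at most $2\mu/t-1$ arcs. Consider the successors of its first arc.

- If none has measure above $t$, the count is $1<2\mu/t-1$.
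- If exactly one does, the count is at most $1+2(\mu-t)/t-1<2\mu/t-1$.
- If two do, their measures add up to at most $\mu$, so the count is at most $1+2\mu/t-2$.

A skeleton with $j$ arcs has $j$ quotients and at most $j+1$ other pieces. This gives the bound on pieces.

Given the set of arcs, the first arc is the one whose tail is a proper ancestor of all the other tails. Each remaining arc belongs to the successor whose scope contains the scope of its tail. By induction, the set determines the skeleton.

Finally, put $k=2M/t\le s$. There are at most $\sum_{j\le k}\binom sj\le(3s/k)^k\le(2st/M)^{k}$ possible sets. $\square$

For the scope measure, Eq. 1 is the frontier decomposition of Kumar, Oliveira, and Saptharishi (2019, Lemma 4.1), who derive an expansion with $s^{O(n/t)}$ terms. For $t=\Theta(\log s)$ and $n=\Theta(s)$, that count is still $2^{\Theta(s)}$. Counting sets of arcs is what makes our exponent sublinear. The size measure is what keeps the SAT instances in Thm. 1(b) small.

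**Algorithm 1** Best Skeleton, given a solver for pieces with factor $\alpha$

1. For every piece $f$, find $\mathbf x_f$ with $f(\mathbf x_f)\ge\max f/\alpha$, and set $\hat f=f(\mathbf x_f)$.
2. For every node $v$, children first:
   - if $\mu(v)\le t$, set $W(v)=\hat v$;
   - otherwise, set $W(v)=\max_{e=(u,z)\in\mathcal F(v)}w_e\,\widehat{[v:u]}\prod_{y\in\mathrm{succ}(e)}W(y)$.
3. Follow the maximizing arcs from the root to obtain a skeleton.
4. Return the union $\hat{\mathbf x}$ of the configurations $\mathbf x_f$ of its pieces.

**Theorem 4.** *Algorithm 1 runs in time $\mathrm{poly}(L)$ plus $O(s^2)$ calls to the piece solver. If the root has measure $M>t$, it approximates MAP to*

$$\big(2\alpha^2st/M\big)^{2M/t}.$$

*If $M\le t$, it approximates MAP to $\alpha$.*

*Proof.* There are $O(s^2)$ pieces, and each $W(v)$ is a product of $O(s)$ numbers with $\mathrm{poly}(L)$ bits. This gives the running time. If $M\le t$, the root is itself a piece.

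Let $M>t$. For a skeleton $A$, obtain $\hat f_A$ from $f_A$ by replacing each piece $f$ with $\hat f$. By induction, $W(\text{root})=\max_A\hat f_A$. The pieces of the chosen skeleton $B$ have disjoint variables, so $\mathcal S(\hat{\mathbf x})\ge f_B(\hat{\mathbf x})=W(\text{root})$. By Lemma 2, every $A$ and $\mathbf x$ satisfy

$$f_A(\mathbf x)\le\alpha^{4M/t}\hat f_A\le\alpha^{4M/t}\mathcal S(\hat{\mathbf x}).$$

Summing over the at most $(2st/M)^{2M/t}$ skeletons proves the claim. $\square$

**Corollary 2.** *In every SPN, MAP can be approximated deterministically to $2^{O(s\log\log s/\log s)}$ in polynomial time. For $0<\epsilon\le1$, it can be approximated to $2^{\epsilon n}$ in time $s^{O(1/\epsilon)}\mathrm{poly}(L)$.*

*Proof.* Pass to normal form. A piece has at most $t$ variables, so enumeration gives $\alpha=1$ in time $2^t\mathrm{poly}(L)$. With the size measure, the factor is at most $(2t)^{2s/t}$, and we take $t=\lceil\log s\rceil+2$. With the scope measure, it is at most $(2s)^{2n/t}$, and we take $t=\lceil2\log(2s)/\epsilon\rceil$. $\square$

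The second bound shows that the factor in Thm. 3(a) is optimal. The first clarifies a statement of Conaty, Mauá, and de Campos (2017), whose abstract asserts hardness for $2^{f(s)}$ with any sublinear $f$. Their theorem treats $f(s)=s^\delta$, and the broader reading is false unless P = NP.

### Faster solvers for pieces

The two converses follow by replacing enumeration with better piece solvers. The next two lemmas are proved after the references.

**Lemma 3.** *For an SPN in normal form of size at most $t$, MAP can be approximated to 2 in time $\mathrm{poly}(L,t)$ plus $O(t)$ calls to 3SAT on $O(t\log^2t)$ clauses.*

*Proof of Thm. 1(b).* Use the size measure and $\alpha=2$. The factor in Thm. 4 is at most $\max\{2,(8t)^{O(s/t)}\}$. For $t=\lceil \kappa g\log g\rceil$ with a large constant $\kappa$, this is at most $2^{s/g}$. The 3SAT instances have $O(g\log^3g)$ clauses. $\square$

**Lemma 4.** *Suppose Clique has a randomized FPT algorithm. Then there are a constant $c_1$ and a computable $F$ with the following property. Given integers $\ell\ge K\ge2$ and an SPN in normal form with bit length at most $2^\ell$ and at most $K\ell$ variables, a randomized solver approximates MAP to $2^{c_1\ell}$ in time $F(K)2^{O(\ell)}$.*

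*Proof of Thm. 3(b).* Fix $K\ge2$, and form the product of $q$ copies of $\mathcal S$ in normal form. Choose $\ell=K+O(\log(qL))$ with $\ell\ge K$ so that this product and all its pieces have bit length at most $2^\ell$. A suitable $q=\mathrm{poly}(K,L)$ ensures $q>K\ell$.

Run Algorithm 1 with the scope measure and $t=K\ell$, so that $t<M\le qn$. For each piece, keep the best of $O(\ell)$ runs of the solver in Lemma 4. With probability at least $2/3$, all pieces are solved to $\alpha=2^{c_1\ell}$. The factor is then at most

$$\big(2^{2c_1\ell+\ell+1}\big)^{2qn/(K\ell)}\le2^{(4c_1+4)qn/K}.$$

The best of the $q$ copies is therefore within $2^{(4c_1+4)n/K}$ of the maximum of $\mathcal S$.

The running time is $F'(K)\,\mathrm{poly}(L)$, where we may take $F'$ increasing and time-constructible. Choosing $K=\Theta(1/\epsilon)$ gives the factor $2^{\epsilon n}$. Choosing the largest $K\ge2$ with $F'(K)\le n$, or $K=2$ if there is none, gives $2^{o(n)}$ in polynomial time. $\square$

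## Conclusion

We showed that the approximability of MAP in SPNs is governed by two standard problems. In terms of network size it is governed by 3SAT, and under SH the polynomial-time threshold is $2^{s/(\log s)^{1\pm o(1)}}$. In terms of the number of variables it is governed by Clique: every factor $2^{\epsilon n}$ is attainable, and $2^{o(n)}$ is not unless FPT = W[1].

The Best Skeleton solver provides the matching upper bounds at every depth. It remains open to close the $\log^3g$ gap in Thm. 1 and to derandomize Thm. 3(b).

## Proof of Lemma 3

*Proof.* We first bound the range of the weights. Compute bottom-up the largest weight $\beta(v)$ of a parse tree of each node $v$. If $\beta(\text{root})=0$, all scores are zero. Otherwise delete the nodes with $\beta=0$, and replace each weight $w_{v,z}$ by $w_{v,z}\beta(z)/\beta(v)\le1$. This divides the function of each node $v$ by $\beta(v)$. The new root function $f$ has $\max f\ge1$.

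Set all weights below $2^{-t-3}$ to zero, and call the resulting function $f'$. There are at most $2^t$ parse trees, and each one that is lost has weight below $2^{-t-3}$. Hence $f-1/8\le f'\le f$, and $\max f'\ge\frac78\max f$.

Evaluate $f'$ by binary additions and multiplications in floating point, with mantissas of $p=\lceil\log t\rceil+5$ bits, always rounding down. Including the weights, there are at most $3t$ roundings. Each multiplies a value by a factor in $[1-2^{1-p},1]$.

By induction, a gate whose subcircuit contains $j$ roundings outputs at least $(1-2^{1-p})^j$ times its exact value. Indeed, an addition inherits at worst the larger relative error of its inputs. At a multiplication, the two inputs depend on disjoint sets of roundings, by decomposability. The computed function $\tilde f$ therefore satisfies $\frac34f'\le\tilde f\le f'$.

All nonzero intermediate values lie in $[2^{-t(t+3)-1},2^t]$, so exponents need $O(\log t)$ bits. Each operation takes $O(\log^2t)$ Boolean gates. Thus, for any floating-point threshold $\theta$, the condition $\tilde f(\mathbf x)\ge\theta$ has a 3SAT encoding with $O(t\log^2t)$ clauses.

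Binary search on $\theta$, followed by fixing the variables one at a time, finds a maximizer $\mathbf x$ of $\tilde f$ with $O(t)$ calls. It satisfies $f(\mathbf x)\ge\frac34\cdot\frac78\max f>\frac12\max f$. $\square$

## Proof of Lemma 4

The proof expands the SPN into skeletons and estimates the number of large terms by hashing, as in approximate counting (Sipser 1983; Stockmeyer 1983). Each skeleton takes only $O(K)$ words of $\ell$ bits to describe, which lets us pose the search as a Clique problem.

*Proof.* Let $f$ be the given SPN. If it has at most $\ell$ variables, enumerate them. Otherwise apply Lemma 2 with the scope measure and $t=\ell$. Then $f=\sum_Af_A$, where each skeleton has fewer than $2K$ arcs and fewer than $4K$ pieces.

Absorb each $w_e$ into the corresponding quotient, and call the resulting functions, together with the other pieces, *factors*. There are $2^{O(\ell)}$ factors, each on at most $\ell$ variables. We tabulate all of them in time $2^{O(\ell)}$.

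**Levels.** If $f_A(\mathbf x)>0$, define the level of $A$ at $\mathbf x$ as the sum of $\lfloor\log\phi(\mathbf x)\rfloor$ over its factors $\phi$. Table entries have $2^{O(\ell)}$ bits and $K\le\ell$, so all levels lie in an explicit integer interval $I$ with $|I|=2^{O(\ell)}$. Let $C_\theta(\mathbf x)$ be the number of skeletons of level $\theta$ at $\mathbf x$. Then

$$\max_\theta2^\theta C_\theta(\mathbf x)\ \le\ f(\mathbf x)\ \le\ 2^{4K}|I|\max_\theta2^\theta C_\theta(\mathbf x).\tag{2}$$

**The solver.** Name the arcs by nonzero $\ell$-bit words. Encode a skeleton in $2K\ell$ bits by listing its arcs in preorder and padding with zeros. By Lemma 2, this encoding is injective.

Let $r=K+2$. For each $\theta\in I$ and $0\le j\le2K\ell$, draw independent uniform affine maps $h_1,\dots,h_r:\mathbb F_2^{2K\ell}\to\mathbb F_2^j$. Search for a configuration $\mathbf x$ and skeletons $A_1,\dots,A_r$, not necessarily distinct, such that

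$$A_i\text{ has level }\theta\text{ at }\mathbf x\quad\text{and}\quad h_i(A_i)=0\qquad(1\le i\le r).\tag{3}$$

Return the configuration of highest score among those found, or any configuration if none is found.

**Approximation factor.** Let $\mathbf x^*$ be optimal. We may assume $f(\mathbf x^*)>0$. Choose $\theta$ to maximize $2^\theta C_\theta(\mathbf x^*)$, and set

$$C=C_\theta(\mathbf x^*),\qquad j=\max\{0,\lfloor\log(C/(16r))\rfloor\}.$$

If $j=0$, then $\mathbf x^*$ extends to a solution of Eq. 3. If $j>0$, pairwise independence and Chebyshev's inequality show that a given $h_i$ maps none of these $C$ skeletons to zero with probability at most $2^j/C\le1/(16r)$. In either case, a solution exists with probability at least $15/16$.

A fixed $\mathbf x$ with $C_\theta(\mathbf x)<2^{j-\ell}$ extends to a solution with probability at most $2^{-\ell r}$. A union bound over the at most $2^{K\ell}$ configurations shows that some such $\mathbf x$ does so with probability at most $2^{-2\ell}\le1/16$.

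So with probability at least $7/8$, a solution exists and every solution has $C_\theta(\mathbf x)\ge2^{j-\ell}\ge C/(32r2^\ell)$. By Eq. 2,

$$f(\mathbf x)\ge\frac{f(\mathbf x^*)}{2^{4K}|I|\cdot32r2^\ell}\ge\frac{f(\mathbf x^*)}{2^{c_1\ell}}$$

for an absolute constant $c_1$.

**Running time.** The recursion in Definition 1 gives each skeleton the shape of an ordered tree with fewer than $4K$ positions. Enumerate the shapes of $A_1,\dots,A_r$; the number of choices depends only on $K$. For fixed shapes, Eq. 3 is the following constraint problem.

- Each position has a variable. Its value specifies a node $v$, an arc of $\mathcal F(v)$ if the position is internal, and a row with a nonzero entry in the table of the corresponding factor.
- Unary and binary constraints require that each top position holds the root, that terminal positions hold nodes of measure at most $\ell$, and that the children of a position hold exactly the successors of its arc.
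- Binary constraints require any two chosen rows to agree on their common variables. The rows then determine one configuration $\mathbf x$.
- Further variables hold the partial sums of each level and of each of the at most $2K$ words of each $h_i(A_i)$. Each sum has one term per position, plus a constant. Ternary constraints enforce the additions, and unary constraints enforce the initial and final values.

The number of constraints is bounded by a computable function of $K$. Every domain has size $2^{O(\ell)}$, so each constraint has $2^{O(\ell)}$ allowed tuples.

Create one vertex for each allowed tuple of each constraint. Join two tuples of different constraints if they agree on their common variables. Solutions correspond to cliques whose size equals the number of constraints. The assumed algorithm finds such a clique by the usual vertex-deletion self-reduction. Repetition reduces its total error over all searches to below $1/8$.

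There are $2^{O(\ell)}$ pairs $(\theta,j)$. The total time is therefore $F(K)2^{O(\ell)}$, and the success probability is at least $3/4$. $\square$
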